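# Primal-dual Strategies that Converge for Every Cost of the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two safeguards for the primal-dual active set strategy with a unilateral control constraint are constructed and analyzed. Like the original method, they observe only the set on which a sign condition fails, and they change the active set only there. For the Poisson control problem in dimension at most three, correcting a sufficiently small random part of this set gives global linear convergence in mean square, for every positive cost of the control. For problems with $N$ unknowns, a deterministic rule reaches the exact solution after $O(N^5)$ single exchanges, for every positive definite Hessian, indeed every P-matrix, and for all data. This rule can be evaluated in polynomial space; polynomial time is not claimed. A discrete example shows that the ascent modification of Bergounioux, Ito and Kunisch can stop at a control that is not optimal.

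**Keywords:** Active Set, Primal-dual method, Global convergence, Iteration complexity, Optimal Control.

**AMS subject classification.** 49M29, 90C33, 90C60

## 1. Introduction and formulation of the problem

The primal-dual strategy of Bergounioux, Ito and Kunisch [BIK] solves a linear system on a guessed active set. It then reverses the guess wherever the control or the multiplier has the wrong sign. The convergence theorem in [BIK] requires a large cost $\alpha$ of the control, although the experiments there succeed for very small $\alpha$. To narrow this gap the authors introduced a modification that forces the cost functional to increase, and they left open whether it can break down.

The strategy was later identified as a semismooth Newton method [HIK], and further sufficient conditions were found [HIK, KR]. For general matrices it can cycle [BG, CHR]. In function space, convergence for all $\alpha$ can be restored by a line search on a dual functional [HV, Wa], but the iteration is then no longer a rule for exchanging sets. In finite dimensions there are combinatorial safeguards [Mu, JP, CHR, HR], for which no polynomial bound is available. Polynomial bounds for exchange rules are known for special matrices, see for instance [FFGL, CX].

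In this paper we ask whether the signs alone suffice to find the solution in few iterations, whatever the value of $\alpha$. We give two affirmative answers.

The first holds in function space. If only a small random part of the wrong signs is corrected in each step, the iteration converges linearly for every $\alpha>0$. Random exchanges were proposed by Gu and Gao [GG], who proved almost sure termination in finite dimensions. The point here is a rate that does not depend on the dimension. For general P-matrices random single exchanges can take exponentially long [Mo].

The second answer is the main result. There is one deterministic rule, depending only on the number $N$ of unknowns, that solves every discretized problem in at most $9N^5$ iterations. If arbitrary changes of the active set are allowed, $9N^3$ iterations suffice. In the language of [StW, SzW], the latter bound says that the sink of a realizable unique sink orientation can be found with polynomially many evaluations. To our knowledge the previous bounds for all P-matrices were exponential, about $1.61^N$ in the deterministic case [SzW]. Weber and Widmer [WW] asked whether realizability can be exploited, and showed that it can for a subclass.

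The proof uses the halving principle of learning theory [L] and the counting argument of [FGKS]. It adds two observations. The majority vote of the problems that are still possible inherits a pairwise property of P-matrices. This property alone yields a short chain of admissible exchanges that ends at the solution or refutes half of these problems. The bounds count linear systems: evaluating the rule itself is expensive, and we do not propose it for computation.

The paper is organized as follows. Section 2 presents the two algorithms, and Section 3 contains their convergence analysis. Section 4 settles the question about the ascent modification. Section 5 discusses the cost of the deterministic rule and a consequence for linear programming.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain with smooth boundary $\Gamma$. The model problem is

$$\min\ J(y,u)=\frac12\int_\Omega(y-z_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx,\tag{$\mathcal P$}$$

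$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad u\le b\ \text{ a.e. in }\Omega,$$

with $z_d,u_d,b\in L^2(\Omega)$ and $\alpha>0$. Put $R=(-\Delta)^{-1}$, $H=\alpha I+R^*R$ and $f=\alpha u_d+R^*z_d$. The optimal control and its multiplier form the unique solution $(u^*,\lambda^*)$ of

$$Hu+\lambda=f,\qquad u\le b,\qquad\lambda\ge0,\qquad\lambda(u-b)=0.\tag{1.1}$$

The discretizations in [BIK] lead to (1.1) in $\mathbb R^N$ with a symmetric positive definite matrix $H$.

For a set $\mathcal A$ with complement $\mathcal I$, let $(u,\lambda)$ solve

$$Hu+\lambda=f,\qquad u=b\ \text{ on }\mathcal A,\qquad\lambda=0\ \text{ on }\mathcal I.\tag{1.2}$$

The set of wrong signs is

$$\mathcal V(\mathcal A)=\{x\in\mathcal A\mid\lambda(x)\le0\}\cup\{x\in\mathcal I\mid u(x)>b(x)\}.$$

If it is a null set, then $(u,\lambda)$ solves (1.1). With $\triangle$ denoting the symmetric difference, the iteration of [BIK] is $\mathcal A_{n+1}=\mathcal A_n\triangle\mathcal V(\mathcal A_n)$.

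We call an iteration a *sign strategy* if

$$\mathcal A_{n+1}=\mathcal A_n\triangle\mathcal W_n,\qquad\mathcal W_n\subset\mathcal V(\mathcal A_n),\tag{1.3}$$

where $\mathcal W_n$ is determined by the sets $\mathcal A_j$ and $\mathcal V(\mathcal A_j)$, $j\le n$, and possibly by random numbers.

REMARK 1.1. *A sign strategy has no access to $H$, $f$, $b$ or to the values of the iterates. In particular it cannot solve (1.1) by another method and then steer towards the answer.*

## 2. Presentation of the Algorithms

The first algorithm is analyzed under the following hypothesis. Norms and inner products without subscript are those of $L^2(\mu)$.

**(H)** *$\mu$ is a probability measure on $\Omega$, and $H=\alpha I+R^*R$ with $\alpha>0$ and $\|Rv\|\le\sigma\|v\|_{L^1(\mu)}$ for all $v\in L^2(\mu)$.*

We set $\kappa=\max(1,\sigma^2/\alpha)$.

Problem $(\mathcal P)$ satisfies (H) with $d\mu=dx/|\Omega|$, because $R=R^*$ maps $L^2$ boundedly into $H^2\subset L^\infty$. The five-point scheme on the unit square satisfies (H) with the normalized counting measure and with $\sigma$ independent of the mesh. Indeed, its normalized eigenvectors are bounded by $2$, and its eigenvalues are at least $4(i^2+j^2)$, $i,j\ge1$.

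Divide $\Omega$ into $m$ cells of measure $1/m$. Choose an integer $1\le p\le m$ and a threshold $\tau\ge0$, and put $\theta=p/m$.

**Randomized Algorithm**

1. Initialization: choose a measurable set $\mathcal A_0$ and set $n=0$.
2. Solve (1.2) on $\mathcal A_n$ for $(u_n,\lambda_n)$ and put $\mathcal V_n=\mathcal V(\mathcal A_n)$. If $\mu(\mathcal V_n)=0$ then STOP.
3. If $\mu(\mathcal V_n)\le\tau$, set $D_n=\Omega$. Else let $D_n$ be the union of $p$ distinct cells, drawn uniformly and independently of the past.
4. Set $\mathcal A_{n+1}=\mathcal A_n\triangle(\mathcal V_n\cap D_n)$, increase $n$ by one and return to 2.

After a stop the sequences are continued as constants.

For the second algorithm let $\Omega=\{1,\dots,N\}$ and let $H$ be a P-matrix, that is, a matrix with positive principal minors. Equivalently [FP], for every $v\ne0$ there is an index $i$ with $v_i(Hv)_i>0$. Every positive definite matrix is a P-matrix.

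Let $F$ be a map from some family of subsets of $\Omega$ to subsets of $\Omega$. We call $F$ *consistent* if

$$(\mathcal A\triangle\mathcal A')\cap\big(F(\mathcal A)\triangle F(\mathcal A')\big)\ne\emptyset\tag{2.1}$$

for any two distinct sets $\mathcal A,\mathcal A'$ in its domain. The next lemma goes back to [StW, SzW]. We include a proof because strict complementarity is not assumed.

LEMMA 2.1. *If $H$ is a P-matrix, then $\mathcal V$ is consistent.*

*Proof* - Let $(u,\lambda)$ and $(u',\lambda')$ belong to $\mathcal A\ne\mathcal A'$.

If $u=u'$, then $\lambda=\lambda'$. Take any $i\in\mathcal A\triangle\mathcal A'$, say $i\in\mathcal A\setminus\mathcal A'$. Then $\lambda_i=0$ and $u_i'=b_i$, so $i$ lies in $\mathcal V(\mathcal A)$ and not in $\mathcal V(\mathcal A')$.

If $u\ne u'$, there is an $i$ with $(u_i-u_i')(\lambda_i-\lambda_i')<0$. Necessarily $i\in\mathcal A\triangle\mathcal A'$, say $i\in\mathcal A\setminus\mathcal A'$. Then $(b_i-u_i')\lambda_i<0$, so exactly one of the inequalities $\lambda_i\le0$ and $u_i'>b_i$ holds. ∎

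Put $r=Hb-f$. For $i\in\mathcal I\subset\Omega$, let $P_{\mathcal I,i}(H,r)$ be the determinant of $H_{\mathcal I\mathcal I}$ with column $i$ replaced by $r_{\mathcal I}$. By Cramer's rule it has the sign of $b_i-u_i$. For $i\in\mathcal A$, condition (2.1) shows that $i\in\mathcal V(\mathcal A)$ if and only if $i\notin\mathcal V(\mathcal A\setminus\{i\})$. Hence

$$\mathcal V(\mathcal A)=\{i\in\mathcal I\mid P_{\mathcal I,i}<0\}\cup\{i\in\mathcal A\mid P_{\mathcal I\cup\{i\},i}\ge0\}.\tag{2.2}$$

The right-hand side defines a map for every real pair $(H,r)$. Let $\mathcal C_N$ be the set of all consistent maps obtained in this way. It depends only on $N$, and it contains the map $\mathcal V$ of every problem with a P-matrix. The following count is the one used in [FGKS].

LEMMA 2.2. *We have $\log_2|\mathcal C_N|\le N(N+1)(N+3)$.*

*Proof* - By Warren's theorem [W], $s\ge k$ real polynomials of degree at most $N$ in $k$ variables take at most $(4\mathrm eNs/k)^k$ sign vectors in $\{-1,1\}^s$. Here $s=N2^{N-1}$ and $k=N(N+1)$.

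Choose one pair $(H,r)$ for each member of $\mathcal C_N$. Let $\varepsilon>0$ be smaller than all nonzero values $|P_{\mathcal I,i}|$ at these pairs. Distinct members then give distinct sign vectors of the polynomials $P_{\mathcal I,i}+\varepsilon$, without zero entries. For $N\ge3$ we have $s\ge k$ and $4\mathrm eNs/k\le2^{N+3}$. For $N\le2$ the trivial bound $2^s$ suffices. ∎

Let $F$ be defined on a family $\mathcal D$ of subsets of $\Omega$. An *$F$-path* of length $\ell\ge0$ is a sequence $\mathcal B_0,\dots,\mathcal B_\ell$ such that, for each $j<\ell$,

$$\mathcal B_j\in\mathcal D\qquad\text{and}\qquad\mathcal B_{j+1}=\mathcal B_j\triangle\{i\}\ \text{ for some }i\in F(\mathcal B_j).$$

A set $\mathcal B$ is *terminal* if $\mathcal B\notin\mathcal D$ or $F(\mathcal B)=\emptyset$.

**Majority Algorithm**

1. Initialization: choose $\mathcal A_0$, compute $\mathcal V(\mathcal A_0)$ and set $n=0$.
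2. If $\mathcal V(\mathcal A_n)=\emptyset$ then STOP.
3. Let $\mathcal C$ consist of the members of $\mathcal C_N$ that agree with $\mathcal V$ at $\mathcal A_0,\dots,\mathcal A_n$. Let $\mathcal D$ be the family of sets $\mathcal A$ at which more than half of the members of $\mathcal C$ take the same value. Call this value $F(\mathcal A)$.
4. Choose the lexicographically first among the shortest $F$-paths from $\mathcal A_n$ to a terminal set.
5. Follow this path. After each exchange increase $n$ by one and compute $\mathcal V(\mathcal A_n)$. Return to 2 as soon as the path ends or $\mathcal V(\mathcal A_n)\ne F(\mathcal A_n)$.

The existence of the path in Step 4 is proved in Section 3.2.

## 3. Convergence analysis

### 3.1. The Continuous Case

Assume (H), and put $B=R/\sqrt\alpha$ and $g=(Hb-f)/\alpha$. By the Cauchy–Schwarz inequality,

$$\|B\chi_Dv\|^2\le\kappa\,\mu(D)\,\|\chi_Dv\|^2\tag{3.1}$$

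for every measurable set $D$. In particular $\|B\|^2\le\kappa$.

With the solution of (1.2) we associate

$$v=b-u,\qquad w=v-\lambda/\alpha,\qquad\xi=Bv,\qquad e=w^+-v,\qquad G=I+B\chi_{\mathcal I}B^*.$$

Then

$$w=g-B^*\xi,\qquad v=\chi_{\mathcal I}w,\qquad e=|w|\chi_{\mathcal V(\mathcal A)},\qquad I\le G\le2\kappa I.$$

Define $v^*,w^*,\xi^*$ in the same way from $(u^*,\lambda^*)$. They satisfy $w^*=g-B^*\xi^*$ and $v^*=(w^*)^+$.

We use the dual functional of [HV, Wa], which here reads

$$\Phi(\xi)=\tfrac12\|\xi\|^2+\tfrac12\|(g-B^*\xi)^+\|^2.$$

It is strongly convex with modulus $1$, its gradient is $2\kappa$-Lipschitz, and its minimizer is $\xi^*$. At a solution of (1.2) we have $\nabla\Phi(\xi)=-Be$, and therefore

$$\Phi(\xi)-\Phi(\xi^*)\le\tfrac12\|Be\|^2.\tag{3.2}$$

The merit function, which the algorithm never evaluates, is

$$M(\mathcal A)=\Phi(\xi)-\Phi(\xi^*)+\frac{\|e\|^2}{8\kappa}.$$

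LEMMA 3.1. *Let $e^*=(w^*)^+-\chi_{\mathcal I}w^*$. Then*

$$\frac{\|u-u^*\|^2}{16\kappa}\le M(\mathcal A)\le2\kappa^2\|u-u^*\|^2,\qquad\frac{\|e^*\|}{2\kappa}\le\|u-u^*\|\le2\kappa\|e^*\|.$$

*Proof* - We have $v-v^*=w^+-(w^*)^+-e$ and $w-w^*=-B^*(\xi-\xi^*)$. Strong convexity gives

$$\|v-v^*\|^2\le4\kappa\big(\Phi(\xi)-\Phi(\xi^*)\big)+2\|e\|^2\le16\kappa M(\mathcal A).$$

Moreover $\|w-w^*\|\le\kappa\|v-v^*\|$, so $\|e\|\le2\kappa\|v-v^*\|$. Together with $\Phi(\xi)-\Phi(\xi^*)\le\kappa\|\xi-\xi^*\|^2\le\kappa^2\|v-v^*\|^2$, this proves the upper bound for $M$.

Next, $v-v^*=\chi_{\mathcal I}(w-w^*)-e^*$, which gives $\|e^*\|\le2\kappa\|v-v^*\|$. Applying $B$ to this identity yields $G(\xi-\xi^*)=-Be^*$. Hence $\|w-w^*\|\le\kappa\|e^*\|$, and the last inequality follows. ∎

THEOREM 3.1. *Assume (H) and*

$$m\ge400\kappa^3,\qquad\theta\le\frac1{400\kappa},\qquad\tau\le\frac1{16\kappa^4}.\tag{3.3}$$

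*Then, for all data and every $\mathcal A_0$, the Randomized Algorithm satisfies*

$$\mathbb E\|u_n-u^*\|^2\le32\kappa^3\Big(1-\frac\theta{64\kappa}\Big)^n\|u_0-u^*\|^2,$$

*and $u_n\to u^*$ almost surely.*

*Suppose in addition that $\tau>0$ and that strict complementarity holds, that is, $w^*\ne0$ a.e. Then almost surely the algorithm either stops, or eventually takes only the steps of [BIK] and converges Q-superlinearly.*

*Proof* - Consider one step from $\mathcal A$ to $\mathcal A'=\mathcal A\triangle(\mathcal V\cap D)$, where $\mathcal V=\mathcal V(\mathcal A)$. Primes refer to $\mathcal A'$, and expectations are conditional on the past. We shall prove

$$\mathbb E\,M(\mathcal A')\le\Big(1-\frac\theta{64\kappa}\Big)M(\mathcal A).\tag{3.4}$$

Put $\delta=\xi'-\xi$. We have $\chi_{\mathcal I'}w=v+\chi_De$ and $w'=w-B^*\delta$. Inserting these into $\xi'=B\chi_{\mathcal I'}w'$ gives

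$$G'\delta=B\chi_De.\tag{3.5}$$

Let $\epsilon=1$ on $\mathcal A'$ and $\epsilon=-1$ on $\mathcal I'$, and put $\tilde e=w\chi_{\mathcal V}$, so that $|\tilde e|=e$. Then $e'=(\epsilon w')^+$ and $\epsilon(\epsilon w)^+=(1-\chi_D)\tilde e$. The scalar inequality $((t+h)^+)^2\le(t^++h)^2$ yields

$$\|e'\|^2\le\|e\|^2-\|\chi_De\|^2-2\big(B(1-\chi_D)\tilde e,\delta\big)+\kappa\|\delta\|^2.\tag{3.6}$$

• *The full step.* If $D=\Omega$, then (3.1), (3.5) and (3.6) give

$$\|e'\|^2\le\kappa\|\delta\|^2\le\kappa^2\mu(\mathcal V)\|e\|^2.$$

By (3.2),

$$M(\mathcal A')\le\kappa\|e'\|^2\le8\kappa^4\mu(\mathcal V)\,M(\mathcal A).\tag{3.7}$$

Since $\mu(\mathcal V)\le\tau$, this implies (3.4).

• *The random step.* Write $|z|_*^2=(z,G^{-1}z)$ and

$$c=\tfrac1{400},\qquad a=|Be|_*,\qquad s=\|e\|/\sqrt\kappa,\qquad q^2=a^2+s^2.$$

Let $z_j=B\chi_je$, where $\chi_j$ is the indicator of the $j$th cell. By (3.1), $\sum_j|z_j|_*^2\le\kappa^2s^2/m$. Two given cells are both drawn with a probability $\theta_2\in[0,\theta^2]$. Using (3.3) we obtain

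$$\mathbb E|B\chi_De|_*^2=(\theta-\theta_2)\sum_j|z_j|_*^2+\theta_2a^2\le\frac{c\theta}\kappa q^2.$$

Again by (3.1), $\|G'-G\|\le\kappa\theta\le1$, so that $G\le2G'$. It follows from (3.5) that $\|\delta\|^2\le(G'\delta,\delta)\le2|B\chi_De|_*^2$. Hence

$$\mathbb E\|\delta\|^2\le\frac{2c\theta}\kappa q^2.\tag{3.8}$$

Taking expectations in (3.5) gives $G\,\mathbb E\delta=\theta Be-\rho$, where $\rho=\mathbb E[(G'-G)\delta]$. By (3.8),

$$\|\rho\|\le\theta\sqrt{2c\kappa\theta}\;q\le2c\theta q.$$

Consequently

$$(Be,\mathbb E\delta)\ge\theta a^2-2c\theta q^2,\qquad\|\mathbb E\delta\|\le\theta a+2c\theta q.\tag{3.9}$$

We now estimate the two parts of $M$. From $\Phi(\xi')\le\Phi(\xi)-(Be,\delta)+\kappa\|\delta\|^2$ we get

$$\mathbb E\,\Phi(\xi')-\Phi(\xi)\le-\theta a^2+4c\theta q^2.\tag{3.10}$$

In (3.6) we use

$$2(B\chi_D\tilde e,\delta)\le\tfrac12\|\chi_De\|^2+2\kappa\|\delta\|^2,\qquad\mathbb E\|\chi_De\|^2=\theta\kappa s^2,\qquad\|B\tilde e\|\le\kappa s.$$

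With (3.8) and (3.9) this gives

$$\frac{\mathbb E\|e'\|^2-\|e\|^2}\kappa\le-\frac\theta2s^2+2s\|\mathbb E\delta\|+3\,\mathbb E\|\delta\|^2\le-\frac\theta2s^2+2\theta as+10c\theta q^2.\tag{3.11}$$

Add one eighth of (3.11) to (3.10), and use $as/4\le a^2/2+s^2/32$. The result is

$$\mathbb E\,M(\mathcal A')-M(\mathcal A)\le-\theta\Big(\frac{a^2}2+\frac{s^2}{32}\Big)+6c\theta q^2\le-\frac\theta{64}q^2.$$

By (3.2), $M(\mathcal A)\le\kappa a^2+s^2/8\le\kappa q^2$. This proves (3.4).

The mean square estimate follows from (3.4) and Lemma 3.1. Its right-hand side is summable, so $u_n\to u^*$ almost surely.

Finally let $w^*\ne0$ a.e., and put $E_n=\mathcal I_n\triangle\{w^*>0\}$. By Lemma 3.1, $\|w^*\chi_{E_n}\|\to0$, and hence $\mu(E_n)\to0$. Since

$$\mathcal V_n\subset E_n\cup\{|w_n-w^*|\ge|w^*|\},$$

also $\mu(\mathcal V_n)\to0$. For $\tau>0$ all late steps are therefore full steps. Superlinear convergence follows from (3.7) and Lemma 3.1. ∎

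REMARK 3.1. *For $(\mathcal P)$, condition (3.3) restricts only the parameters of the algorithm, and it can be met for every $\alpha>0$. With $p=\lfloor m/(400\kappa)\rfloor$, the mean square error is reduced by a factor $\varepsilon$ in $O(\kappa^2\log(2\kappa/\varepsilon))$ iterations. Gradient methods have a better dependence on $\kappa$, but they use the values of the iterates.*

### 3.2. The Discrete Case

On a fine mesh the preceding estimate yields the exact solution.

COROLLARY 3.1. *Let $\Omega$ consist of $N$ points of equal weight, each forming one cell, and assume (H) and (3.3). For all data and every $\mathcal A_0$, the expected number of iterations of the Randomized Algorithm until $u_n=u^*$ is $O(\kappa\theta^{-1}N\log N)$.*

*Proof* - If $u\ne u^*$, then $t=\max e^*$ is one of the nonzero numbers $|w_i^*|$, and $t^2/N\le\|e^*\|^2\le t^2$. By Lemma 3.1, every nonzero value of $M$ lies in one of at most $N$ intervals

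$$\Big[\frac{t^2}{64\kappa^3N},\ 8\kappa^4t^2\Big].$$

The ratio of the endpoints is $512\kappa^7N\le N^4$.

Suppose that $M$ lies in such an interval. By (3.4) and Markov's inequality, the probability that it has not fallen below the interval within $n$ further steps is at most $N^4(1-\theta/(64\kappa))^n$. The expected waiting time is thus $O(\kappa\theta^{-1}\log N)$. At that moment $M$ is zero or lies in an interval with a smaller $t$, and we repeat the argument. There are at most $N$ such stages. ∎

We now remove all conditions on $\alpha$, the mesh and the operator. The main difficulty is that the majority map $F$ need not be defined everywhere. The next lemma combines the recursion behind Murty's rule [Mu] with a shortening of the path at each level.

LEMMA 3.2. *Let $F$ be consistent on an arbitrary family $\mathcal D$ of subsets of $\{1,\dots,N\}$. From every set there is an $F$-path of length at most $N(N+1)/2$ to a terminal set.*

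*Proof* - Put $K_j=\{1,\dots,j\}$ and $\ell_j=j(j+1)/2$. Call an $F$-path a *$j$-path* if it exchanges only indices in $K_j$. We prove the following assertion by induction on $j$.

> If every $j$-path of length at most $\ell_j$ starting at $\mathcal A$ ends in $\mathcal D$, then some $j$-path of length at most $j$ leads from $\mathcal A$ to a set $\mathcal B\in\mathcal D$ with $F(\mathcal B)\cap K_j=\emptyset$.

For $j=0$ take $\mathcal B=\mathcal A$.

Let $j\ge1$. By induction, a $(j-1)$-path of length at most $j-1$ leads from $\mathcal A$ to a set $\mathcal B'\in\mathcal D$ with $F(\mathcal B')\cap K_{j-1}=\emptyset$. If $j\notin F(\mathcal B')$, we take $\mathcal B=\mathcal B'$.

Otherwise $\mathcal A'=\mathcal B'\triangle\{j\}$ is reached from $\mathcal A$ by a $j$-path of length at most $j$. Since $j+\ell_{j-1}=\ell_j$, the induction hypothesis applies at $\mathcal A'$. It gives a set $\mathcal B\in\mathcal D$ with

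$$\mathcal B\triangle\mathcal A'\subset K_{j-1},\qquad F(\mathcal B)\cap K_{j-1}=\emptyset.$$

Now $j\in\mathcal B\triangle\mathcal B'\subset K_j$, and neither $F(\mathcal B)$ nor $F(\mathcal B')$ meets $K_{j-1}$. By (2.1) these two sets must differ in the index $j$. Hence $F(\mathcal B)\cap K_j=\emptyset$.

It remains to find a short path to $\mathcal B$. Let $\mathcal E\in\mathcal D$ satisfy $\emptyset\ne\mathcal E\triangle\mathcal B\subset K_j$. By (2.1), $F(\mathcal E)$ contains an index of $\mathcal E\triangle\mathcal B$. Exchanging it lowers $|\mathcal E\triangle\mathcal B|$ by one. Start with $\mathcal E=\mathcal A$ and repeat. Every set so obtained lies in $\mathcal D$, because it is reached in at most $j\le\ell_j$ exchanges. We therefore arrive at $\mathcal B$ in at most $j$ exchanges, which completes the induction.

For $j=N$, either some path of length at most $\ell_N$ ends outside $\mathcal D$, or some path of length at most $N$ ends at a set with $F(\mathcal B)=\emptyset$. ∎

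THEOREM 3.2. *The Majority Algorithm is a deterministic sign strategy. For every P-matrix $H\in\mathbb R^{N\times N}$, all $f,b\in\mathbb R^N$ and every $\mathcal A_0$, it stops at the solution of (1.1) after at most*

$$\frac{N(N+1)}2\big(1+N(N+1)(N+3)\big)\le9N^5$$

*exchanges. If requirement (1.3) is dropped and Step 5 moves directly to the end of the path, at most $9N^3$ iterations are needed.*

*Proof* - The true map $\mathcal V$ always belongs to $\mathcal C$, so $\mathcal C$ is never empty.

Let $\mathcal A\ne\mathcal A'$ belong to $\mathcal D$. More than half of the members of $\mathcal C$ agree with $F$ at $\mathcal A$, and more than half agree with $F$ at $\mathcal A'$. Hence one member agrees with $F$ at both sets. This member is consistent, so $F$ satisfies (2.1). By Lemma 3.2, the path in Step 4 exists and has length at most $N(N+1)/2$.

At the first set of the path all members of $\mathcal C$ agree with $\mathcal V$, so $F=\mathcal V\ne\emptyset$ there. The algorithm continues along the path from a later set only if $F=\mathcal V$ at that set. Thus every exchange satisfies (1.3). All choices depend only on $N$ and on the observed sets.

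Suppose that Step 5 ends at $\mathcal A_n$. There are three cases.

- If $\mathcal A_n\notin\mathcal D$, then no value at $\mathcal A_n$ is shared by more than half of $\mathcal C$. At most half of the members agree with the new observation.
- If $\mathcal A_n\in\mathcal D$ and $\mathcal V(\mathcal A_n)\ne F(\mathcal A_n)$, then fewer than half of the members agree with it.
- Otherwise $\mathcal A_n$ is the end of the path and $\mathcal V(\mathcal A_n)=F(\mathcal A_n)=\emptyset$. The algorithm stops at the solution.

The first two cases can occur at most $\log_2|\mathcal C_N|$ times altogether. Lemma 2.2 now gives the first bound. The same three cases apply after a direct move to the terminal set, and this gives the second bound. ∎

REMARK 3.2. *Since $\mathcal A_0$ is arbitrary, one may first run the unmodified strategy of [BIK] for up to $N^5$ iterations. The combined method keeps the bound $O(N^5)$, and it coincides with the original one whenever that terminates within this allowance.*

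## 4. Ascent properties

Neither algorithm forces the cost to increase. We show that enforcing ascent can prevent convergence.

The Modified Algorithm of [BIK, Section 4] tries the set $\mathcal A\triangle\mathcal V(\mathcal A)$. It stops if the trial set has no wrong signs, and otherwise accepts it if the cost has increased. After a rejection it adds to $\mathcal A$ the points where $u>b$. If there are none, it stops in its Step 5b. The convergence statements for that algorithm assume that this last event does not occur, and no occurrence was observed in [BIK].

PROPOSITION 4.1. *Discretize $(\mathcal P)$ on $(0,1)$ by finite differences with five interior nodes. There are data such that, for all sufficiently small $\alpha>0$, the Modified Algorithm initialized with the unconstrained solution stops in Step 5b at a control that is not optimal.*

*Proof* - Here $R=h^2L^{-1}$, with $h=1/6$ and $L=\operatorname{tridiag}(-1,2,-1)$. Take $b=u_d=0$ and $z_d=R\bar u$, where

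$$\bar u=(30,\,-1000,\,1049,\,-1000,\,175).$$

First let $\alpha=0$. The equation in (1.2) becomes $u=\bar u-L^2\hat\lambda$, with $\hat\lambda=h^{-4}\lambda$. The matrix $L^2$ has diagonal $(5,6,6,6,5)$, first off-diagonals $-4$ and second off-diagonals $1$. Direct substitution gives the following solutions.

| $\mathcal A$ | $u$ | $\hat\lambda$ | $\mathcal V(\mathcal A)$ |
|---|---|---|---|
| $\emptyset$ | $\bar u$ | $0$ | $\{1,3,5\}$ |
| $\{1,3,5\}$ | $(0,-400,0,-284,0)$ | $(-30,0,180,0,-1)$ | $\{1,5\}$ |
| $\{3\}$ | $\frac16(-869,-1804,0,-1804,1)$ | $\frac16(0,0,1049,0,0)$ | $\{5\}$ |

Every entry that (1.2) does not force to vanish is nonzero. The signs therefore persist for small $\alpha>0$.

The step from $\emptyset$ to $\{1,3,5\}$ increases the cost and is accepted. The next trial set is $\{3\}$. It has a wrong sign, and it cannot increase the cost because it imposes fewer equality constraints. It is therefore rejected. The current control is feasible, so the algorithm stops in Step 5b. This control is not optimal, since its multiplier has negative entries. ∎

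The last accepted control is feasible and not optimal, so its cost exceeds the optimal value. No continuation that increases the cost can reach the solution from there.

## 5. Cost of the exchange rule

The Majority Algorithm performs real arithmetic only in the systems (1.2). All its other work is a finite computation on the observed sets.

PROPOSITION 5.1. *The next set in the Majority Algorithm can be computed from the observed sets by a Turing machine using space polynomial in $N$.*

*Proof* - We use a result of Renegar [R] in the form given in [KP]. Consider $s$ integer polynomials of degree at most $D$ in $k$ variables, with coefficients of bit length at most $\ell$. The sign vectors in $\{-1,0,1\}^s$ that they attain can be enumerated in work space polynomial in $k\log(sD)$ and $\log\ell$.

For the polynomials $P_{\mathcal I,i}$ this space is polynomial in $N$, and each of their coefficients can be generated when it is needed. Any entry of any enumerated vector can be recomputed on demand. Condition (2.1) and the equality of two maps (2.2) can then be checked by running through all sets. The counters in Step 3 have polynomial length. By Lemma 3.2 the paths in Step 4 also have polynomial length, so they can be searched exhaustively. ∎

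Smale's ninth problem [S] asks for a polynomial time algorithm over the real numbers that decides the feasibility of linear inequalities. The regularization used by Gärtner and Schurr [GS] connects it with Theorem 3.2.

COROLLARY 5.1. *Let $C\in\mathbb R^{k\times N}$ and $z\in\mathbb R^k$. The feasibility of $Cv=z$, $v\ge0$, can be decided with a number of real arithmetic operations and comparisons polynomial in $k$ and $N$. These operations are directed by a polynomial space computation that sees only the dimensions and the outcomes of the comparisons. In particular, a negative answer to Smale's ninth problem would imply $\mathrm P\ne\mathrm{PSPACE}$.*

*Proof* - For $\varepsilon>0$ let $v(\varepsilon)$ minimize $|Cv-z|^2+\varepsilon|v|^2$ over $v\ge0$. This is (1.1) with $u=-v$, $b=0$, $H=C^\top C+\varepsilon I$ and $f=-C^\top z$.

Each $P_{\mathcal I,i}$ is a polynomial in $\varepsilon$ of degree at most $N$. Hence $\mathcal V$ is the same map for all small $\varepsilon>0$, and its values are determined by the lowest nonzero coefficients of these polynomials. The coefficients can be found by Gaussian elimination at $\varepsilon=1,\dots,N+1$ and interpolation.

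Theorem 3.2 thus yields, with polynomially many real operations, a set that is optimal for all small $\varepsilon$. Cramer's rule then gives $v(\varepsilon)$ as a rational function.

If $\bar v$ is feasible, then $|Cv(\varepsilon)-z|^2\le\varepsilon|\bar v|^2$. Conversely, if $Cv(\varepsilon)\to z$, the system is feasible because $C\mathbb R^N_+$ is closed. Whether this limit holds is read off from the coefficients.

If $\mathrm P=\mathrm{PSPACE}$, the computation of Proposition 5.1 takes polynomial time. The last assertion follows, since every system of linear inequalities can be put into the present form. ∎

By the same proof, a polynomial time implementation of the Majority Algorithm would solve Smale's problem. We do not know such an implementation, nor whether the exponents in Theorem 3.2 can be lowered.
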